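\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cum}{cum}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\weak}{\rightsquigarrow}
\newcommand{\op}{\mathrm{op}}
\newcommand{\eps}{\varepsilon}

\title{A Short Proof of Bootstrap Consistency for Change-point Testing
in High-dimensional Heteroscedastic Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main result of \citet{wvs}, which identifies the
null limit and the asymptotic level of a wild bootstrap test for a mean shift in
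high-dimensional heteroscedastic data. A centered observation stacked with two of
its multiplier versions has the same covariance as three independent Gaussian
vectors. One Lindeberg replacement therefore yields the limit of the statistic,
the limits of its bootstrap copies, and their asymptotic independence. One maximal
inequality handles both tightness and the centering by the sample mean. The proof
uses four moments instead of six, and the level result does not require the
variance profile to converge. We also correct a variance formula in the original
statement and make explicit a nondegeneracy condition that cannot be omitted.
\end{abstract}

\tableofcontents

\section{Introduction}

When many variables are recorded over time or along a genome, the noise level
often drifts, and a test for a change in the mean has to tolerate that drift. For
dense changes and constant covariance, \citet{wzvs} built a self-normalized test
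from the two-sample U-statistic of \citet{cq}. \citet{wvs}, henceforth WVS, allowed
the covariance to vary. Their model is
\begin{equation}\label{model}
X_i=\mu_i+H(i/n)Z_i,\qquad i=1,\dots,n,
\end{equation}
with i.i.d.\ centered vectors $Z_i\in\mathbb R^p$ of covariance $\Sigma\ne0$ and
unknown deterministic diagonal matrices $H(t)$. The null hypothesis is
$H_0:\mu_1=\dots=\mu_n$. Their main result says that under $H_0$ the test statistic
converges to the supremum of a Gaussian process (their Theorem 3.1) and that wild
bootstrap critical values give the nominal level (their Theorem 3.2).

The only proof of this result that we know is the original one. It obtains
finite-dimensional limits from the martingale central limit theorem, after a long
analysis of conditional variances. Tightness rests on sixth moments and on
arguments imported from \citet{wzvs}. The centering of the bootstrap sample
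produces several remainders, which are bounded separately, one of them by chaining.
The last step adapts a lemma of \citet{bk} and invokes theorems of \citet{ts} and
\citet{gmr} on Gaussian suprema.

In this paper we keep the reduction of WVS to a partial sum process with two
bootstrap copies, and replace each of the four steps just listed. The starting
point is that, for a centered vector $Y$ with covariance $\Gamma$ and independent
standard normal multipliers $e_1,e_2$,
\begin{equation}\label{key}
\Cov\big((Y,\,e_1Y,\,e_2Y)\big)=\diag(\Gamma,\Gamma,\Gamma).
\end{equation}
The partial sums are affine in each such triple. Lindeberg's method thus turns the
data and the two multiplier samples into three \emph{independent} Gaussian samples.
For a Gaussian sample, asymptotic normality follows from a one-line eigenvalue
bound. No conditional variance and no sample covariance has to be analyzed.
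Tightness and centering both follow from one consequence of Doob's inequality, and
the last step is done by hand. No result of WVS or \citet{wzvs} is used, and
neither is any limit theorem for U-statistics, martingales or the bootstrap.

The ingredients are known, and our contribution is to combine them. The replacement
method is due to \citet{lind}; see \citet{rotar} and \citet{moo} for multilinear
forms and \citet{xzw} for high-dimensional quadratic statistics. Closest to our use
of it is \citet{wx}, who justify a randomization test for the Chen--Qin statistic
in this way. \citet{pouzo} applies it to the weighted bootstrap conditionally on the
data, and then compares the sample and population covariances. \citet{sz} compare
the sampling and multiplier laws of multilinear U-statistics with those under a
Gaussian sample. These three papers do not concern a maximum over split points.
Checking a resampling scheme through two copies goes back to \citet{hoef}, and for
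linear statistics the orthogonality in \eqref{key} is the usual way to do so
\citep[Section 15.2]{lr}. Iterating Doob's inequality is the device of \citet{cai},
and \citet{dkp} use Doob's $L^4$ inequality for the tightness of one-parameter
U-processes. Our argument against atoms is a standard conditioning argument, in the
spirit of \citet{ylv}.

Section~\ref{sec:test} recalls the test. Section~\ref{sec:theory} states the
theorems and explains two corrections that the original statements need.
Section~\ref{sec:concl} concludes, and the appendix contains the complete proofs.

\section{Test statistic and bootstrap critical value}\label{sec:test}

For $2\le m\le n-2$ let
\[
G_n(m)=\frac{2\sum_{i<j\le m}X_i^\top X_j}{m(m-1)}
+\frac{2\sum_{m<i<j}X_i^\top X_j}{(n-m)(n-m-1)}
-\frac{2\sum_{i\le m<j}X_i^\top X_j}{m(n-m)} .
\]
This is the average of $(X_i-X_k)^\top(X_j-X_l)$ over distinct $i,j\le m$ and
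distinct $k,l>m$, so it is unchanged by a common shift of the data. The statistic
of WVS is
\[
T_n=\max_{2\le m\le n-2}\tilde G_n(m),\qquad
\tilde G_n(m)=\frac{m(m-1)(n-m)(n-m-1)}{n^3}\,G_n(m).
\]
Take i.i.d.\ $N(0,1)$ multipliers $e_{i,u}$, independent of the data. The $u$th
bootstrap statistic $T_n^{*,u}$ is $T_n$ computed from the vectors
$e_{i,u}(X_i-\bar X)$, where $\bar X$ is the sample mean. With $F_M^*$ the
empirical distribution function of $T_n^{*,1},\dots,T_n^{*,M}$, the test rejects
when $T_n$ exceeds
\[
c_{1,\alpha}^{(M)}=\inf\{t:F_M^*(t)\ge1-\alpha\}.
\]

\section{Theoretical results}\label{sec:theory}

The dimension $p$, the function $H$ and the law of $Z_1$ may depend on $n$, and
limits are taken as $n\to\infty$. We write $\|\cdot\|_F$ and $\|\cdot\|_\op$ for
the Frobenius and operator norms, $|\cdot|$ for the Euclidean norm, and
$\|\cdot\|_q$ for the $L^q$ norm of a random variable. Constants $C$ do not depend
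on $n$ and may change from line to line. Put $\Sigma_i=H(i/n)\Sigma H(i/n)$ and
\[
V_n(a,b)=\frac1{n^2\|\Sigma\|_F^2}\sum_{na<i<j\le nb}\tr(\Sigma_i\Sigma_j),
\qquad (a,b)\in[0,1]^2 .
\]
Empty sums are zero. The assumptions are numbered as in WVS.

\begin{assumption}\label{as1}
$\tr(\Sigma^4)=o(\|\Sigma\|_F^4)$.
\end{assumption}
\begin{assumption}\label{as2}
$Z_1$ has finite fourth moments, and
$\sum_{k,l,s,t}\cum^2(Z_{1,k},Z_{1,l},Z_{1,s},Z_{1,t})\le C\|\Sigma\|_F^4$.
\end{assumption}
\begin{assumption}\label{as3}
$|H_{l,l}(t)|\le B$ for all $l$, $t$ and $n$, where $B$ is a constant.
\end{assumption}
\begin{assumption}\label{as4}
$V(a,b)=\lim_n V_n(a,b)$ exists for all $a,b$.
\end{assumption}

Assumption~\ref{as2} is the fourth-order case of a condition that WVS impose on
cumulants of all orders up to six.

Assumption~\ref{as4} contains the first correction. With $D=H(i/n)H(j/n)$, the
variance of $X_i^\top X_j$ for centered data is
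$\tr(\Sigma_i\Sigma_j)=\tr(D\Sigma D\Sigma)$. WVS reach this expression in their
proof, but then rewrite it as $\tr(D^2\Sigma^2)$ and define $V$ through the latter.
The two agree when $D$ commutes with $\Sigma$, for instance when $H(t)$ is a
multiple of the identity, but not in general. Section~\ref{sec:compare} shows that
the next theorem gives their Theorem 3.1 in every case in which that statement is
true, and it gives the right limit in place of theirs otherwise.

\begin{theorem}\label{thm1}
Suppose that $H_0$ and Assumptions~\ref{as1}--\ref{as4} hold. Then
\[
\frac{T_n}{\|\Sigma\|_F}\xrightarrow{d}T=\sup_{r\in[0,1]}G(r),\qquad
G(r)=2(1-r)Q(0,r)+2rQ(r,1)-2r(1-r)Q(0,1),
\]
where $Q$ is a centered Gaussian process on $[0,1]^2$ with continuous paths and
$\Cov(Q(a,b),Q(a',b'))=V(a\vee a',b\wedge b')$.
\end{theorem}

The bootstrap needs one more assumption of WVS. It serves only to control the
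subtraction of $\bar X$.

\begin{assumption}\label{as5}
Both $(\tr\Sigma)^2$ and $\sum_{s,t}\cum(Z_{1,s},Z_{1,s},Z_{1,t},Z_{1,t})$ are
$o(n^2\|\Sigma\|_F^2)$.
\end{assumption}

\begin{theorem}\label{thm2}
Suppose that $H_0$ and Assumptions~\ref{as1}--\ref{as3} and~\ref{as5} hold, and
that $\liminf_nV_n(0,1)>0$. Then $P(T_n>c_{1,\alpha}^{(M_n)})\to\alpha$ for every
$\alpha\in(0,1/2)$ and every sequence $M_n\to\infty$.
\end{theorem}

Assumption~\ref{as4} is not needed here, in either form. The condition on
$V_n(0,1)$ is the second correction. WVS do not state it, but their proof uses
$P(G(1/2)>0)=1/2$, which is equivalent to $V(0,1)>0$. It cannot be dropped: their
assumptions allow $H\equiv0$, in which case all the statistics vanish and the test
never rejects.

\section{Conclusion}\label{sec:concl}

The bootstrap of WVS works because its statistic asymptotically depends on the
observations only through two moments, and to that order multiplier samples look
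like independent replications of the data. Our proof uses nothing about the
multipliers beyond independence, mean zero, variance one and a finite fourth
moment, so it also covers random signs.

We have not revisited the results of WVS on power and on multiple change points,
although Proposition~\ref{prop} is the full process limit from which they start.
WVS also ask whether the test remains valid under strong dependence across
coordinates. Assumption~\ref{as1} enters our proof only through
\eqref{eigen}, so the reduction to independent Gaussian samples holds without it. A
level statement in that setting would also need a continuity property of a
non-Gaussian limit, which we do not prove here.

\appendix
\section{Appendix}

The theorems are deduced from a process limit in Section~\ref{sec:thms}, and that
limit is proved in Section~\ref{sec:prop}. Section~\ref{sec:compare} concerns only
the two corrections and is not needed for the proofs.

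We work under $H_0$ and, by shift invariance, take $\mu_i=0$. Set
\[
Y_i=\frac{X_i}{(n\|\Sigma\|_F)^{1/2}},\qquad
\Gamma_i=\Cov(Y_i)=\frac{\Sigma_i}{n\|\Sigma\|_F},\qquad
Y_i^{(0)}=Y_i,\qquad Y_i^{(u)}=e_{i,u}Y_i\quad(u=1,2).
\]
For an array $\xi=(\xi_{ij})_{1\le i<j\le n}$ define
\[
S[\xi](a,b)=\sum_{na<i<j\le nb}\xi_{ij},\qquad(a,b)\in[0,1]^2,
\]
and write $\|\cdot\|_\infty$ for the supremum over $(a,b)$. Let $S_n^{(u)}$ be this
process for $\xi_{ij}=Y_i^{(u)\top}Y_j^{(u)}$, and let $S_n^{*,u}$ be the process
for $\xi_{ij}=e_{i,u}e_{j,u}(Y_i-\bar Y)^\top(Y_j-\bar Y)$. We abbreviate
$S_n=S_n^{(0)}$.

The variables $Y_i^\top Y_j$, $i<j$, are centered and uncorrelated, with variances
$\tr(\Gamma_i\Gamma_j)\le\|\Gamma_i\|_F\|\Gamma_j\|_F\le B^4/n^2$. Hence
\begin{equation}\label{cov}
\Cov(S_n(a,b),S_n(a',b'))=V_n(a\vee a',b\wedge b').
\end{equation}
Moving $a$ or $b$ by $\delta$ adds or removes at most $n(n\delta+1)$ pairs. So for
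$x,y\in[0,1]^2$,
\begin{equation}\label{lip}
|V_n(x)-V_n(y)|+E\{S_n(x)-S_n(y)\}^2\le C(|x-y|+1/n).
\end{equation}
Under Assumption~\ref{as4} the limit of \eqref{cov} is a covariance function, so
the Gaussian process $Q$ exists. By \eqref{lip} and normality,
$E\{Q(x)-Q(y)\}^6\le C|x-y|^3$, and Kolmogorov's criterion provides a continuous
version.

\subsection{Proof of Theorems~\ref{thm1} and~\ref{thm2}}\label{sec:thms}

\begin{proposition}\label{prop}
Under Assumptions~\ref{as1}--\ref{as4},
\[
(S_n^{(0)},S_n^{(1)},S_n^{(2)})\weak(Q^{(0)},Q^{(1)},Q^{(2)})
\quad\text{in }\ell^\infty([0,1]^2)^3,
\]
where the $Q^{(u)}$ are independent copies of $Q$. If Assumption~\ref{as5} holds as
well, then $(S_n,S_n^{*,1},S_n^{*,2})$ has the same limit.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm1}]
Let $r=m/n$. Since $\sum_{i\le m<j}Y_i^\top Y_j=S_n(0,1)-S_n(0,r)-S_n(r,1)$,
\begin{align*}
\frac{\tilde G_n(m)}{\|\Sigma\|_F}
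={}&\frac{2(n-1)(n-m-1)}{n^2}S_n(0,r)+\frac{2(n-1)(m-1)}{n^2}S_n(r,1)\\
&-\frac{2(m-1)(n-m-1)}{n^2}S_n(0,1).
\end{align*}
Write $\Phi_n(S_n)$ for the maximum of the right side over $m$, and write
$T=\Phi(Q)$. The three coefficients are within $C/n$ of those in $G(r)$. Therefore
$\Phi_n(f_n)\to\Phi(f)$ whenever $f_n\to f$ uniformly and $f$ is continuous. This
is the hypothesis of the extended continuous mapping theorem
\citep[Theorem 1.11.1]{vw}, which turns $S_n\weak Q$ into
$\Phi_n(S_n)\xrightarrow{d}\Phi(Q)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm2}]
The $V_n$ are uniformly bounded. By a diagonal argument over rational points and
\eqref{lip}, every subsequence has a further subsequence along which $V_n$
converges pointwise. It suffices to prove the claim along the latter, so we may
suppose that Assumption~\ref{as4} holds, with $V(0,1)>0$. Since
$T_n^{*,u}/\|\Sigma\|_F=\Phi_n(S_n^{*,u})$, the preceding proof gives
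\begin{equation}\label{joint}
(T_n,T_n^{*,1},T_n^{*,2})/\|\Sigma\|_F\xrightarrow{d}(T,T',T''),
\end{equation}
with i.i.d.\ components. Let $F$ be their distribution function.

We first show that $F(0)\le1/2$ and that $F$ has no jump in $(0,\infty)$. We have
\[
G(r)=2(1-r)^2Q(0,r)+2r^2Q(r,1)-2r(1-r)\{Q(0,1)-Q(0,r)-Q(r,1)\}.
\]
The variables $Q(0,r)$, $Q(r,1)$ and the one in braces are uncorrelated, and their
variances add up to $V(0,1)$. So $\Var G(r)>0$ for $0<r<1$, and
$F(0)\le P(G(1/2)\le0)=1/2$. Fix $r\in(0,1)$. The continuous function
$\beta(s)=\Cov(G(s),G(r))/\Var G(r)$ is positive on a compact neighborhood $J$ of
$r$, and the process $R(s)=G(s)-\beta(s)G(r)$ is independent of $G(r)$. Given $R$,
\[
\max_JG=\max_{s\in J}\{\beta(s)G(r)+R(s)\}
\]
is a strictly increasing function of the nondegenerate normal variable $G(r)$, so
it has no atoms. Countably many such $J$ cover $(0,1)$. As $G(0)=G(1)=0$, a
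positive value of $T$ equals $\max_JG$ for one of them. Thus $P(T=t)=0$ for $t>0$.

Now put $\hat F(t)=F^*_{M_n}(t\|\Sigma\|_F)$. The bootstrap statistics are
exchangeable, so for $t>0$ relation \eqref{joint} gives $E\hat F(t)\to F(t)$ and
\[
E\hat F(t)^2=P\big(T_n^{*,1}\vee T_n^{*,2}\le t\|\Sigma\|_F\big)+O(1/M_n)\to F(t)^2 .
\]
Hence $\hat F(t)\to F(t)$ in probability. Given $0<\eps<\min(\alpha,1/2-\alpha)$,
choose $0<t_-<t_+$ with $F(t_\pm)=1-\alpha\pm\eps$. With probability tending to
one, $\hat F(t_-)<1-\alpha<\hat F(t_+)$, and then
$t_-\le c_{1,\alpha}^{(M_n)}/\|\Sigma\|_F\le t_+$. Since
$P(T_n/\|\Sigma\|_F>t_\pm)\to\alpha\mp\eps$, every limit point of the rejection
probability lies in $[\alpha-\eps,\alpha+\eps]$. Let $\eps\downarrow0$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop}}\label{sec:prop}

We reduce the processes to a finite grid, remove the centering, and then find the
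limit on the grid. Two classical inequalities are used. Doob's inequality says that
$\|\max_{l\le n}M_l\|_4\le\frac43\|M_n\|_4$ for a nonnegative submartingale $(M_l)$.
The square function inequality \citep{burk}, followed by the triangle inequality,
gives for martingale differences $d_j$
\begin{equation}\label{burk}
\Big\|\sum_jd_j\Big\|_4^2\le C\Big\|\sum_jd_j^2\Big\|_2\le C\sum_j\|d_j\|_4^2 .
\end{equation}
Let $N_i^{(u)}\sim N(0,\Gamma_i)$, for $i\le n$ and $u=0,1,2$, be independent of
each other, of the data and of the multipliers.

\begin{lemma}\label{lem:mom}
Let Assumptions~\ref{as2} and~\ref{as3} hold. If $i\ne j$,
$U\in\{Y_i^{(u)},N_i^{(u)}\}$ and $U'\in\{Y_j^{(u)},N_j^{(u)}\}$, then
$\|U^\top U'\|_4\le C/n$.
\end{lemma}

\begin{proof}
Let $\rho(U)\in\mathbb R^{p^4}$ have entries $E[U_kU_lU_sU_t]$. By independence,
\[
E(U^\top U')^4=\langle\rho(U),\rho(U')\rangle\le|\rho(U)|\,|\rho(U')| .
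\]
The entries of $\rho(Z_1)$ are
$\cum(Z_{1,k},Z_{1,l},Z_{1,s},Z_{1,t})+\Sigma_{kl}\Sigma_{st}
+\Sigma_{ks}\Sigma_{lt}+\Sigma_{kt}\Sigma_{ls}$.
Each of the last three arrays has norm $\|\Sigma\|_F^2$, so
$|\rho(Z_1)|\le C\|\Sigma\|_F^2$. The same holds for a $N(0,\Sigma)$ vector, whose
fourth cumulants vanish. Applying the diagonal matrix $H(i/n)$ scales each entry
by at most $B^4$ in absolute value, and a multiplier scales it by $Ee_{1,1}^4$.
After normalization, $|\rho(U)|$ and $|\rho(U')|$ are at most $C/n^2$.
\end{proof}

\begin{lemma}\label{lem:max}
Let $W_1,\dots,W_n$ be independent, and let $\xi_{ij}\in L^4$ be a function of
$(W_i,W_j)$ with $E[\xi_{ij}\mid W_i]=E[\xi_{ij}\mid W_j]=0$. Then, with an
absolute constant $C$,
\[
\big(E\|S[\xi]\|_\infty^4\big)^{1/2}\le C\sum_{i<j}\|\xi_{ij}\|_4^2 .
\]
\end{lemma}

\begin{proof}
Put $s(k,l)=\sum_{k<i<j\le l}\xi_{ij}$ for $0\le k,l\le n$. For each $k$ this is a
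martingale in $l$ with respect to $\sigma(W_1,\dots,W_l)$, so $\max_k|s(k,l)|$ is a
submartingale in $l$. As $k$ decreases, $s(k,n)$ is a martingale with respect to
$\sigma(W_{k+1},\dots,W_n)$. Two applications of Doob's inequality give
\[
\big\|\max_{k,l}|s(k,l)|\big\|_4\le\tfrac43\big\|\max_k|s(k,n)|\big\|_4
\le\tfrac{16}9\|s(0,n)\|_4 .
\]
For fixed $j$, the $\xi_{ij}$ with $i<j$ are martingale differences with respect to
$\sigma(W_j,W_1,\dots,W_i)$. Two applications of \eqref{burk} therefore give
\[
\|s(0,n)\|_4^2\le C\sum_j\Big\|\sum_{i<j}\xi_{ij}\Big\|_4^2
\le C\sum_{i<j}\|\xi_{ij}\|_4^2 .\qedhere
\]
\end{proof}

\subsubsection{Reduction to a finite grid}

For an integer $K\le n$, let $a^+=\lceil Ka\rceil/K$, $b^-=\lfloor Kb\rfloor/K$ and
$(\pi_Kf)(a,b)=f(a^+,b^-)$. Split the indices into the blocks
$I_q=\{i:n(q-1)/K<i\le nq/K\}$, $q=1,\dots,K$, each of size at most $2n/K$. Fix $u$,
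and write $\xi_{ij}=Y_i^{(u)\top}Y_j^{(u)}$ and $S=S_n^{(u)}$. Then
\begin{align*}
S(a,b)-S(a,b^-)&=S[\xi_{ij}1\{j\in I_q\}](a,b), & q&=Kb^-+1,\\
S(a,b^-)-S(a^+,b^-)&=S[\xi_{ij}1\{i\in I_q\}](a,b^-), & q&=Ka^+,
\end{align*}
where $I_0=I_{K+1}=\emptyset$. At most $2K$ nonzero arrays occur on the right, and
each has at most $2n^2/K$ nonzero entries. By Lemmas~\ref{lem:mom}
and~\ref{lem:max}, the supremum of each of these processes has fourth moment at
most $C/K^2$. Summing over the arrays, we obtain, with $C$ free of $K$,
\begin{equation}\label{grid}
E\|S_n^{(u)}-\pi_KS_n^{(u)}\|_\infty^4\le C/K .
\end{equation}

\subsubsection{Removal of the centering}

Let $v_i=Y_i^\top\bar Y$, whose average is $\bar v=|\bar Y|^2$. Then
$S_n^{*,u}-S_n^{(u)}=S[(\bar v-v_i-v_j)e_{i,u}e_{j,u}]$. Apply Lemma~\ref{lem:max}
and Jensen's inequality conditionally on the data, with $W_i=e_{i,u}$, and then take
expectations:
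\[
E\|S_n^{*,u}-S_n^{(u)}\|_\infty^2\le C\sum_{i<j}E(\bar v-v_i-v_j)^2
\le C\max_iE(nv_i)^2 .
\]
The terms of $nv_i=|Y_i|^2+\sum_{j\ne i}Y_i^\top Y_j$ are orthogonal, so
\[
E(nv_i)^2\le\frac{B^4E|Z_1|^4}{n^2\|\Sigma\|_F^2}+\frac{B^4}{n}.
\]
Here
$E|Z_1|^4=(\tr\Sigma)^2+2\|\Sigma\|_F^2+\sum_{s,t}\cum(Z_{1,s},Z_{1,s},Z_{1,t},Z_{1,t})$.
Under Assumption~\ref{as5} we conclude that
\begin{equation}\label{center}
E\|S_n^{*,u}-S_n^{(u)}\|_\infty^2\to0 .
\end{equation}

\subsubsection{Finite-dimensional convergence}

A fixed linear combination of finitely many values of the three processes
$S_n^{(u)}$ has the form
\[
L_n=\sum_{u=0}^2\sum_{i<j}w_{ij}^{(u)}\,Y_i^{(u)\top}Y_j^{(u)},
\qquad|w_{ij}^{(u)}|\le C,
\]
where each $w^{(u)}$ is a deterministic symmetric $n\times n$ matrix with zero
diagonal. Let $L_n'$ be the same expression in the $N_i^{(u)}$.

\medskip\noindent\emph{Replacement.}
Put $W_i=(Y_i^{(0)},Y_i^{(1)},Y_i^{(2)})$ and $W_i'=(N_i^{(0)},N_i^{(1)},N_i^{(2)})$.
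The variables $1,e_{i,1},e_{i,2}$ are orthonormal and independent of $Y_i$. So
$W_i$ and $W_i'$ both have mean zero and covariance
$\diag(\Gamma_i,\Gamma_i,\Gamma_i)$. Pass from $L_n$ to $L_n'$ by exchanging $W_i$
for $W_i'$, one index at a time. The $i$th exchange turns $\theta+\zeta^\top W_i$
into $\theta+\zeta^\top W_i'$, where $(\theta,\zeta)$ is a function of the other
$n-1$ vectors and is independent of $(W_i,W_i')$. Fix $t\in\mathbb R$ and expand
$\phi(x)=\exp(\sqrt{-1}\,tx)$ around $\theta$. The terms of order at most two have
equal expectations, so
\[
|E\phi(\theta+\zeta^\top W_i)-E\phi(\theta+\zeta^\top W_i')|
\le\frac{|t|^3}6\big(E|\zeta^\top W_i|^3+E|\zeta^\top W_i'|^3\big).
\]
Now $\zeta^\top W_i$ is a sum of $n-1$ terms, one for each $j\ne i$. Given $W_i$
they are independent and centered, and by Lemma~\ref{lem:mom} each has $L^4$ norm
at most $C/n$. Thus \eqref{burk} gives $\|\zeta^\top W_i\|_4\le Cn^{-1/2}$, and
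likewise for $W_i'$. Adding the $n$ errors of order $n^{-3/2}$ yields
\begin{equation}\label{swap}
|E\phi(L_n)-E\phi(L_n')|\le C|t|^3n^{-1/2}.
\end{equation}

\medskip\noindent\emph{The Gaussian case.}
The parts of $L_n'$ with $u=0,1,2$ are independent. Consider one of them and drop
$u$. With $\Gamma=\diag(\Gamma_1,\dots,\Gamma_n)$ and $g\sim N(0,I_{np})$, it is
distributed as $g^\top Ag$, where $A=\frac12\Gamma^{1/2}(w\otimes I_p)\Gamma^{1/2}$.
The diagonal blocks of $A$ vanish, so $\tr A=0$, and $g^\top Ag$ is distributed as
$\sum_k\lambda_k(g_k^2-1)$ with $\lambda_k$ the eigenvalues of $A$. Since
$\|w\|_\op\le Cn$ and $\|\Sigma\|_\op^4\le\tr(\Sigma^4)$, Assumption~\ref{as1} gives
\begin{equation}\label{eigen}
\max_k|\lambda_k|\le\|w\|_\op\max_i\|\Gamma_i\|_\op
\le C\,\|\Sigma\|_\op/\|\Sigma\|_F\to0 .
\end{equation}
The variance $2\sum_k\lambda_k^2=\sum_{i<j}w_{ij}^2\tr(\Gamma_i\Gamma_j)$ is that of
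the corresponding combination of values of $S_n$. By \eqref{cov} it tends to the
variance $\sigma^2$ of the same combination of values of $Q$. In particular
$\sum_k\lambda_k^4\to0$. Lyapunov's central limit theorem, or Chebyshev's
inequality if $\sigma=0$, shows that the limit law is $N(0,\sigma^2)$.

Together with \eqref{swap} and the Cram\'er--Wold device, this proves that the
finite-dimensional laws of $\mathbf S_n=(S_n^{(0)},S_n^{(1)},S_n^{(2)})$ converge
to those of $\mathbf Q=(Q^{(0)},Q^{(1)},Q^{(2)})$.

\medskip\noindent\emph{End of the proof.}
Let $\psi$ be bounded and Lipschitz on $\ell^\infty([0,1]^2)^3$, and let $\pi_K$
act on each component. For fixed $K$, $\psi(\pi_K\mathbf S_n)$ is a bounded
continuous function of finitely many values of $\mathbf S_n$, so
$E\psi(\pi_K\mathbf S_n)\to E\psi(\pi_K\mathbf Q)$. By \eqref{grid},
\[
\limsup_n|E\psi(\mathbf S_n)-E\psi(\mathbf Q)|
\le CK^{-1/4}+|E\psi(\pi_K\mathbf Q)-E\psi(\mathbf Q)| .
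\]
The right side tends to zero as $K\to\infty$, because $\mathbf Q$ has continuous
paths. This is the first claim of Proposition~\ref{prop}, and the second follows
from \eqref{center}. \hfill$\Box$

\subsection{Comparison with the original statements}\label{sec:compare}

Let $\bar V_n$ be defined like $V_n$, with $\tr(D^2\Sigma^2)$ in place of
$\tr(D\Sigma D\Sigma)$, where $D=H(i/n)H(j/n)=\diag(d_1,\dots,d_p)$. WVS assume
that $\bar V_n$ has a pointwise limit $\bar V$ and state their theorems with it.
Suppose that this assumption and Assumptions~\ref{as1}--\ref{as3} hold. We have
\begin{equation}\label{gap}
\tr(D^2\Sigma^2)-\tr(D\Sigma D\Sigma)=\tfrac12\sum_{k,l}(d_k-d_l)^2\Sigma_{kl}^2
\in\big[0,\,2B^4\|\Sigma\|_F^2\big].
\end{equation}

\medskip\noindent\emph{The limit law.}
If $\bar V_n(0,1)-V_n(0,1)\to0$, then $V_n\to\bar V$ by \eqref{gap}, and
Theorem~\ref{thm1} gives exactly the conclusion of WVS.

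Otherwise that conclusion is false. Indeed, along a subsequence $V_n\to V$ with
$V(0,1)<\bar V(0,1)$, and the limit along it is $T=\max G$. By \eqref{gap}, a
process $G'$ can be built from $\bar V-V$ as $G$ is built from $V$. If $G'$ is
independent of $G$, the limit claimed by WVS has the law of $\max(G+G')$. Let
$\tau$ be the first maximizer of $G$. Then $\max(G+G')\ge G(\tau)+G'(\tau)$, and
the right side has mean $ET<\infty$. The inequality is strict with positive
probability, because given $G$ at least one of $G'(0)-G'(\tau)$ and
$G'(1/2)-G'(\tau)$ is a nondegenerate normal variable. So the two laws have
different means.

This second case does occur. For Gaussian data with $p=2n$,
$\Sigma=I_n\otimes\left(\begin{smallmatrix}1&1\\1&1\end{smallmatrix}\right)$ and
$H\equiv\diag(1,0,\dots,1,0)$, all assumptions of WVS hold, while $V(0,1)=1/8$ and
$\bar V(0,1)=1/4$.

\medskip\noindent\emph{Nondegeneracy.}
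If the entries of $H$ are nonnegative, the Cauchy--Schwarz inequality for the
matrices $\Sigma^{1/2}D\Sigma^{1/2}$ and $\Sigma$ gives
\[
\tr(D^2\Sigma^2)\le B^2\tr(D\Sigma^2)\le B^2\|\Sigma\|_F\{\tr(D\Sigma D\Sigma)\}^{1/2}.
\]
Summing over pairs, we get $\bar V_n(0,1)\le B^2V_n(0,1)^{1/2}$. Hence
Theorem~\ref{thm2} applies under the original assumptions as soon as
$\bar V(0,1)>0$.

If signs are allowed, $\bar V(0,1)>0$ does not guarantee the nominal level. Let
$h_1,\dots,h_n$ be distinct rows of a Hadamard matrix of order $d\ge n$. Take
$Z_i=g_i\otimes\mathbf 1_d$ with $g_i\sim N(0,I_n)$, and
$H(i/n)=I_n\otimes\diag(h_i)$. All assumptions of WVS hold, with $\bar V(0,1)=1/2$.
But $X_i^\top X_j=0$ for $i\ne j$, so $T_n=0$. Given the data, $T_n^{*,u}$ is a
maximum of centered Gaussian quadratic forms. Such a form $\eta$, with variance
$\sigma^2$, satisfies $E\eta^4\le15\sigma^4$. H\"older's inequality gives
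$\sigma/\sqrt{15}\le E|\eta|=2E\eta_+\le2\sigma P(\eta\ge0)^{1/2}$, so
$P(\eta\ge0)\ge1/60$, which is also true if $\sigma=0$. For $\alpha<1/60$ the
critical value is therefore nonnegative with probability tending to one, and the
rejection probability tends to zero.

\end{document}
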